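# Periodic Graph Sequences Determine the Worst-Case Rate of Randomly Sparsified Iterations on Time-Varying Directed Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear iterations run by agents that exchange randomly sparsified messages over an arbitrary time-varying directed network. Their error is governed by a product of independent random matrices whose laws change with the graph. We show that its almost sure growth rate is at most, up to any prescribed tolerance, the largest rate obtained by repeating a bounded window of the graph sequence periodically. The matrices must be boundedly invertible and take each of their values with probability bounded below, and neither condition can be dropped. No stationarity, positivity or irreducibility is assumed. It follows that the worst rate over all graph sequences is the supremum over periodic ones, depends continuously on the weights, and is computable to any accuracy. This gives a common extension of the Berger–Wang formula for invertible matrices and the Avila–Eskin–Viana continuity theorem for finitely supported laws. We apply the result to sparsified surplus-based optimization.

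## 1 Introduction

In decentralized optimization, $n$ agents solve
$$\min_{x\in\mathbb R^d}\Big[f(x):=\frac1n\sum_{i=1}^n f_i(x)\Big],\tag{1}$$
where only agent $i$ knows $f_i$ and messages travel over a directed graph that changes with time. Chen, Hashemi and Vikalo [1] reduce the traffic by letting each agent transmit a random subset of coordinates. They treat the omitted coordinates as failed links, re-normalize the weights, and run the surplus consensus of Cai and Ishii [2]. Each mixing matrix thus has two sources of variation: an arbitrary graph and a random mask.

The analysis in [1] assumes that every block of mixing matrices has a spectral gap, and deduces that long products converge geometrically (Lemmas 3 and 5 there). This raises two difficulties. First, spectral radii of factors do not in general control their product. Second, with positive probability nobody transmits a given coordinate during a block, and that block has no gap. The underlying question applies to any linear scheme that combines a changing topology with random compression or packet loss: *can convergence on an arbitrary graph sequence be deduced from spectral information about its bounded windows?*

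Without randomness, the answer is known. The Berger–Wang formula [3] states that periodic sequences approach the worst-case growth rate, and Oregón-Reyes [4] bounds a given product by the spectral radii of its windows. For uniform growth and perturbation bounds in that setting, see [5]. Without changes of topology, the rate is a Lyapunov exponent. Its continuity is a theorem of Avila, Eskin and Viana [6], refined under further hypotheses in [7, 8]. For systems with both features, there are sufficient conditions for stability, e.g. [9], and a non-stationary Furstenberg theorem under an irreducibility-type hypothesis [10]. We know of no earlier periodic formula or general continuity theorem for their worst-case almost sure rate.

In this paper we answer the question affirmatively. The spectral radius of a window is replaced by the Lyapunov exponent obtained when its graphs are repeated and its masks are drawn afresh. The main step is an estimate for periodic networks whose constants do not depend on the period.

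## 2 Problem Setting

Consider an error recursion $e^t=M_te^{t-1}$ in $\mathbb R^N$, and write $M(T:t)=M_T\cdots M_t$. The network at step $t$ determines the law $\mu_t$ of $M_t$, and the masks determine its value. The graph sequence is arbitrary, but it does not react to the masks. All norms are Euclidean or spectral.

**Assumption 1.** For some $L\ge e$ and $\tau\in(0,1]$:

(i) the matrices $M_t$ are independent;

(ii) $\|M_t\|\le L$ and $\|M_t^{-1}\|\le L$;

(iii) each $M_t$ takes finitely many values, each with probability at least $\tau$.

Let $\mathcal L$ be the set of laws satisfying (ii) and (iii), and put $\ell=\ln L$. The set $\mathcal L$ is compact and metrizable in the weak topology.

The motivating example is the recursion analyzed in [1]. One step consists of $\mathcal B$ communication rounds. For coordinate $m$, the vector $z_m\in\mathbb R^{2n}$ stacks the agents' states and surpluses, and
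$$z_m^{t}=\big(\bar M_m^{t,\mathcal B}\cdots\bar M_m^{t,1}+\epsilon F\big)z_m^{t-1}-\alpha g_m^{t-1},\tag{2}$$
$$\bar M=\begin{bmatrix}A&0\\I-A&B\end{bmatrix},\qquad F=\begin{bmatrix}0&I\\0&-I\end{bmatrix}.$$
Here $A$ and $B$ are the re-normalized row- and column-stochastic weights of a round. The vector $g_m$ contains the $m$th entries of the local subgradients, followed by $n$ zeros. We take $M_t$ to be the restriction of the matrix in (2) to $\{z:\mathbf 1^\top z=0\}$. Appendix A discusses Assumption 1 for this example.

## 3 Reduction to Periodic Networks

A *word* is a finite sequence $w=(\mu_1,\dots,\mu_h)$ in $\mathcal L$, of length $|w|=h$. A *window* of a word or sequence is a run of consecutive entries. We write $M_w$ for the product of independent matrices with the laws in $w$, and $w^J$ for $J$ repetitions of $w$.

**Definition 1.** The finite-horizon rate and the periodic rate of $w$ are
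$$a(w)=\frac1{|w|}\mathbb E\ln\|M_w\|,\qquad \lambda(w)=\lim_{J\to\infty}a(w^J)=\inf_J a(w^J).$$

Both lie in $[-\ell,\ell]$, and $a$ is continuous on $\mathcal L^h$. By the Furstenberg–Kesten theorem, $\lambda(w)$ is the almost sure rate per step on the periodic network $www\cdots$. For deterministic matrices, $e^{|w|\lambda(w)}$ is the spectral radius of $M_w$.

### 3.1 Convergence Analysis

Our main result is the following. All proofs are in the appendices.

**Theorem 1.** *Let $0<\delta\le1/4$ and $h_0\ge1$. There are $K\ge h_0$ and $p\in(0,1]$, depending only on $N,L,\tau,\delta,h_0$, with the following properties.*

*(a) Every word $w$ of length $K$ has a window $v$ with $|v|\ge h_0$ and $\lambda(v)\ge a(w)-\delta$.*

*(b) Suppose Assumption 1 holds, and $\lambda(v)\le\bar\lambda$ for every window $v$ of $(\mu_t)$ with $h_0\le|v|\le K$. Then*
$$\limsup_{T\to\infty}\frac1T\ln\|M(T:1)\|\le\bar\lambda+\delta\quad\text{almost surely},$$
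$$\mathbb E\|M(t+T:t+1)\|^p\le3e^{p(\bar\lambda+2\delta)T}\quad\text{for all }t,T\ge0.\tag{3}$$

Now let the network switch freely within a nonempty set $\mathcal M\subseteq\mathcal L$. For a fixed sequence, the limit superior above is almost surely constant, by invertibility and the zero–one law. Let $\lambda^*(\mathcal M)$ be the supremum of this constant over all sequences in $\mathcal M$.

**Theorem 2.** *(a) With $w$ ranging over words in $\mathcal M$,*
$$\lambda^*(\mathcal M)=\sup_w\lambda(w)=\inf_{T\ge1}\ \sup_{|w|=T}a(w).$$
*Restricting the middle expression to $|w|\le K$, or the last one to $T=K$, changes it by at most $\delta$.*

*(b) The function $\lambda^*$ is uniformly continuous in the Hausdorff distance between subsets of $\mathcal L$.*

*(c) There is an algorithm that, given a finite $\mathcal M$ with rational matrices and probabilities, computes $\lambda^*(\mathcal M)$ to any prescribed accuracy.*

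For deterministic laws, (a) is the Berger–Wang formula for invertible matrices. For a single law, (b) is the finitely supported case of [6]. Our proofs use neither result. Without invertibility, (c) fails even for a single law [11].

**Remark.** Repeating a window could create a rare event that sends the state into a slowly growing subspace and keeps it there for a long time. Such an event is nearly invisible over a few periods, yet it can change $\lambda$ by a constant. Continuity of $\lambda$ for each fixed period does not exclude this, since the window length grows and values of $M_w$ can have probability as small as $\tau^{|w|}$. The next theorem does exclude it.

**Theorem 3.** *There are computable constants $c=c(N)>0$ and $C=C(N,L,\tau)$ such that, for every word $w$ of any length and every $J\ge1$,*
$$0\le a(w^J)-\lambda(w)\le CJ^{-c}.$$

For stationary networks, the whole Lyapunov spectrum can be approximated. This includes the gap between the first two exponents, which governs ratio consensus [12].

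**Theorem 4.** *Let $(\mu_t)_{t\in\mathbb Z}$ be a stationary ergodic random sequence in $\mathcal L$. Given this sequence, let the $M_t$ be independent with laws $\mu_t$. For almost every $(\mu_t)$ there are $h_j\to\infty$ such that the $N$ Lyapunov exponents, per step, of the periodic repetition of $(\mu_1,\dots,\mu_{h_j})$ converge to those of $(M_t)$.*

Finally, we return to (1). Let $x_i^t$ be the state of agent $i$, and define $\bar z^t\in\mathbb R^d$ by $\bar z^t_m=\mathbf 1^\top z_m^t/n$.

**Corollary 1.** *Let the $f_i$ be convex and $G$-Lipschitz, and let $f$ have a minimizer $x^*$. Run (2) from a common state with zero surpluses. Suppose the hypotheses of Theorem 1(b) hold with $\bar\lambda+2\delta<0$. With stepsize $\alpha=T^{p/2-1}$,*
$$\mathbb E f\Big(\frac1T\sum_{t<T}\bar z^t\Big)-f(x^*)=O(T^{-p/2}),\qquad \mathbb E\|x_i^t-\bar z^t\|^p=O(\alpha^p),$$
*uniformly over all graph sequences satisfying those hypotheses.*

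This rate is slower than the one stated in [1], because almost sure stability gives control of a small moment only.

## 4 Examples

Let $H=\operatorname{diag}(2,1/2)$, and let $S$ exchange the two coordinates. A product of these matrices has norm $2^{|Z|}$, where $Z$ counts the factors $H$ with a sign that flips at each $S$.

**The error in Theorem 3 must be measured in periods.** Let $w$ consist of $h-1$ deterministic factors $H$, followed by a fair choice between $I$ and $S$. After $J$ periods, $Z$ is $h-1$ times a sum of $J$ signs, all but the first independent and fair. Thus $\lambda(w)=0$, while $a(w^J)$ has order $J^{-1/2}$ for all $h\ge2$.

**Assumption 1(iii) cannot be dropped.** We adapt Kifer's example [13]. Let $M_t=S$ with probability $2^{-t}$, and $M_t=H$ otherwise. Only finitely many exchanges occur, so the almost sure rate is $\ln2$. When any window is repeated, the sign at the ends of periods is a mixing two-state chain with uniform limit law. Hence $Z=o(T)$, and every window has $\lambda=0$.

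**Invertibility cannot be dropped, even for two laws.** We adapt an example discussed in [6]. Let $R$ be the rotation by $\pi\vartheta$, and let $\Pi=\operatorname{diag}(1,0)$. The first law is concentrated at $R$, and the second is uniform on $\{4R,4\Pi R\}$. Two consecutive projections $u$ steps apart contribute the factor $|\cos\pi\vartheta u|$ to the norm.

By Baire's theorem, we can choose an irrational $\vartheta$ such that, for every $h$, infinitely many multiples $u$ of $h$ satisfy $|\cos\pi\vartheta u|<\exp(-3^u)$. If a word of length $h$ uses the second law, each such gap $u$ occurs in its repetition with frequency at least $2^{-u-1}/h$. Its periodic rate is therefore $-\infty$. All other words have rate $0$.

Now use the second law exactly when $t\vartheta\bmod1\in[0,1/3]$. Every cosine factor is then at least $1/2$, so this aperiodic sequence has rate at least $\frac13\ln2$.

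## 5 Conclusion

Under Assumption 1, worst-case almost sure convergence on time-varying networks reduces to periodic networks of bounded period. The results are a reduction: they do not by themselves identify the stable gains $\epsilon$ in (2). The constants in Theorem 3 are effective, but $K$ is obtained by compactness, and we give no explicit bound on it. It remains open whether $K$ can be polynomial in $1/\delta$.

# Appendices

## A Elaborating on Assumption 1

The matrix in (2) has unit column sums and fixes $(\mathbf 1,0)$. Hence $\{\mathbf 1^\top z=0\}$ is invariant, and $N=2n-1$.

Suppose each agent selects coordinate $m$ with probability $q\in(0,1)$, independently across agents and rounds. Then $M_t$ is a function of $n\mathcal B$ independent bits. So (i) holds, and (iii) holds with $\tau=\min(q,1-q)^{n\mathcal B}$.

If the weights are determined by the graph and the masks, there are finitely many matrices, and (ii) asks only that they be invertible. For $\mathcal B=1$, adding the first block row to the second gives
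$$\det(\bar M+\epsilon F)=\det\begin{bmatrix}A&\epsilon I\\I&B\end{bmatrix}=\det(AB-\epsilon I).$$
Thus (ii) holds for all but finitely many $\epsilon$. The same conclusion holds for every $\mathcal B$ if the self-weights exceed $1/2$. In that case $A$ and $B$ are strictly diagonally dominant, so the determinant is a polynomial in $\epsilon$ that is nonzero at $\epsilon=0$.

## B Lemma 1 and the Proof of Theorem 3

Theorem 3 is trivial for $N=1$, so let $N\ge2$. Below, $C$ denotes computable constants depending only on $N,L,\tau$. We use Hoeffding's lemma in the form
$$|Z|\le\beta\quad\Longrightarrow\quad\ln\mathbb Ee^Z\le\mathbb EZ+\beta^2/2.\tag{4}$$

Fix a word $w$ of length $h$ and a number $s\in(0,1]$. In this appendix, set
$$p=s/h,\qquad \Lambda=\lim_{J\to\infty}\frac1J\ln\mathbb E\|M_{w^J}\|^p .$$
By submultiplicativity the limit is an infimum, and $|\Lambda|\le s\ell$.

**Lemma 1.** $\Lambda/s-\lambda(w)\le Cs^{1/(6N)}$.

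The proof uses three familiar devices: eigenfunctions of moment operators [14], approximation of norms through tensor powers [15] (here with Fekete interpolation points), and diagonal rescaling in the spirit of [16]. What makes the estimate independent of $h$ is that the interpolation determinant, suitably corrected, is monotone in time and has small total increase over a period.

*Proof.* **Step 1: an eigenfunction.** Let $\mathcal C$ be the cone of functions
$$\phi(x)=\int|\langle u,x\rangle|^p\,d\nu(u),$$
where $\nu$ is a finite measure on the unit sphere. The mass of $\nu$ is a fixed multiple of the spherical mean of $\phi$. The cone contains $\phi^\circ(x)=\|x\|^p$ and is closed under invertible linear substitutions. It is therefore preserved by $\mathcal T\phi(x)=\mathbb E\phi(M_wx)$.

The spherical mean of $\mathcal T^J\phi^\circ$ is comparable, uniformly in $J$, to $\mathbb E\|M_{w^J}\|^p\ge e^{J\Lambda}$. Thus $\Phi_y=\sum_{J\ge0}y^{-J}\mathcal T^J\phi^\circ$ belongs to $\mathcal C$ for $y>e^\Lambda$, and its mass diverges as $y\downarrow e^\Lambda$. Also, $\mathcal T\Phi_y=y(\Phi_y-\phi^\circ)$. Normalizing the measures and taking a weak limit gives a nonzero $\phi\in\mathcal C$ with $\mathcal T\phi=e^\Lambda\phi$.

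For $0\le t\le h$, define $\phi_t(x)=\mathbb E\phi(M(h:t+1)x)$. Then
$$\phi_{t-1}(x)=\mathbb E\phi_t(M_tx),\qquad \phi_0=e^\Lambda\phi_h.\tag{5}$$

The zero set $Z_t$ of $\phi_t$ is a proper subspace, and every value of $M_t$ maps $Z_{t-1}$ into $Z_t$. Since $Z_0=Z_h$, these maps are onto. We pass to the Euclidean quotients $\mathbb R^N/Z_t$, identified isometrically with one Euclidean space, in the same way at times $0$ and $h$. This preserves Assumption 1, relation (5) and the integral form of $\phi_t$. It does not increase the dimension or $\lambda(w)$. From now on we use only (5) and $|\Lambda|\le s\ell$, so we may assume $\phi_t(x)>0$ for $x\ne0$.

**Step 2: interpolation.** Let $D=\lceil s^{-1/(5N)}\rceil$, and let $V$ be the Euclidean space spanned by the tensors $x^{\otimes D}$. Its dimension satisfies
$$r\le\min\{(D+1)^{N-1},N^D\}.$$
Write $\hat M$ for the restriction of $M^{\otimes D}$ to $V$. Put
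$$\Delta=2rs\ell,\qquad \eta=\sqrt{2\Delta/\tau},\qquad \rho=D\eta/p.$$
We may assume $\Delta\le1$. Otherwise $s\ge1/C$, and the lemma follows from $\Lambda/s-\lambda(w)\le2\ell$. Since $\Delta\le\eta$ and $\eta/p\ge2\sqrt r$, each of $\ln r$, $D\Delta/p$ and $Dh\ell$ is at most $\rho$.

For each $t$, choose $x_{t,1},\dots,x_{t,r}$ on the compact set $\{\phi_t=1\}$ to maximize $|\det X_t|$, where $X_t:\mathbb R^r\to V$ has columns $x_{t,b}^{\otimes D}$. The maximum is positive. By (5), we may take $X_h=e^{D\Lambda/p}X_0$. Homogeneity gives, for all $y_1,\dots,y_r$,
$$|\det(y_1^{\otimes D},\dots,y_r^{\otimes D})|\le|\det X_t|\prod_b\phi_t(y_b)^{D/p}.\tag{6}$$

If $\gamma=X_t^{-1}x^{\otimes D}$, then
$$\max_b|\gamma_b|^p\le\phi_t(x)^D\le\sum_b|\gamma_b|^p.\tag{7}$$
The first inequality follows from Cramer's rule and (6). For the second, start from
$$\prod_{j=1}^D\langle u_j,x\rangle=\sum_b\gamma_b\prod_{j=1}^D\langle u_j,x_{t,b}\rangle.$$
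Apply the subadditive function $|\cdot|^p$, and integrate each $u_j$ against the measure representing $\phi_t$.

**Step 3: a monotone quantity.** Define
$$\mathcal E_t=\frac pD\ln|\det X_t|+pr\ell t.$$
For $0\le u<t\le h$, let
$$P=M(t:u+1),\qquad W=X_t^{-1}\hat PX_u,\qquad Y_b=\ln\phi_t(Px_{u,b}).$$
Since $|\det\hat P|\ge L^{-Dr(t-u)}$, inequality (6) gives
$$\sum_bY_b\ge\frac pD\ln|\det W|\ge\mathcal E_u-\mathcal E_t.\tag{8}$$
By (5), $\mathbb Ee^{Y_b}=1$. Therefore
$$0\le\mathbb E\sum_b\big(e^{Y_b}-1-Y_b\big)\le\mathcal E_t-\mathcal E_u.\tag{9}$$
So $\mathcal E_t$ is nondecreasing. Its total increase is $\mathcal E_h-\mathcal E_0=r(\Lambda+s\ell)\le\Delta$, and hence the right side of (9) is always at most $\Delta$.

Call a value of $P$ *good* if all $Y_b\le\eta$. The function $e^y-1-y$ is nonnegative, and is at least $y^2/2$ for $y\ge0$. Thus (9) has two consequences:

- for every $u<t$, at least one value of $P$ is good;
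- for $t=u+1$, every value is good, because each has probability at least $\tau$.

For a good value, (7) bounds all entries of $W$ by $e^\rho$, so $\|W\|\le re^\rho\le e^{2\rho}$. By (8), $|\det W|\ge e^{-\rho}$. Using $\|W^{-1}\|\le\|W\|^{r-1}/|\det W|$, we obtain
$$\|W^{\pm1}\|\le e^{2r\rho}.\tag{10}$$

**Step 4: a function with small increments.** Take singular value decompositions $X_t=U_t\Sigma_tO_t$, with decreasing diagonal entries and $U_h=U_0$. Write $\Sigma_0=\operatorname{diag}(\sigma_i)$, and set $R=3r\rho$.

Choose a good value for $u=0$. Then $X_t=\hat PX_0W^{-1}$, and $\|\hat P^{\pm1}\|\le L^{Dh}\le e^\rho$. By (10), corresponding singular values of $X_t$ and $X_0$ differ by a factor of at most $e^R$.

Now let $M$ be any value of $M_t$, and put $\Gamma=U_t^\top\hat MU_{t-1}$. Applying (10) to this single step, and replacing $\Sigma_t$ and $\Sigma_{t-1}$ by $\Sigma_0$, gives $\|\Sigma_0^{-1}\Gamma^{\pm1}\Sigma_0\|\le e^{3R}$. Consequently,
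$$|(\Gamma^{\pm1})_{ij}|\le\min\{L^D,\ e^{3R}\sigma_i/\sigma_j\}.\tag{11}$$

Define $\Sigma'=\operatorname{diag}(\sigma_i')$ by
$$\sigma_1'=\sigma_1,\qquad \sigma_i'/\sigma_{i+1}'=\max\{1,\ e^{-3R}\sigma_i/\sigma_{i+1}\}.$$
Then $\sigma_i\le\sigma_i'\le e^{3rR}\sigma_i$. For all $i,j$, we also have
$$\sigma_j'/\sigma_i'\le\max\{1,\ e^{-3R}\sigma_j/\sigma_i\}.$$
Indeed, if the left side exceeds $1$, at least one intervening ratio has been divided by the full factor $e^{3R}$, and none has increased. By (11), every entry of $\Sigma'^{-1}\Gamma^{\pm1}\Sigma'$ is now at most $L^D$ in absolute value.

It follows that the functions
$$\psi_t(x)=\frac pD\ln\|\Sigma'^{-1}U_t^\top x^{\otimes D}\|$$
satisfy $\psi_h=\psi_0$ and, for every value $M$ of $M_t$ and every $x\ne0$,
$$|\psi_t(Mx)-\psi_{t-1}(x)|\le\frac pD\ln(rL^D)\le p\kappa,\qquad\kappa:=\ln(NL).$$
By (7) and the comparison of $\Sigma'$ with $\Sigma_0$,
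$$-\frac{\ln r}D\le\ln\phi_0-\psi_0\le\frac{\ln r}D+9r^2\eta.$$
Put $\theta=2(\ln r)/D+9r^2\eta$. We conclude that every value $P$ of $M_{w^J}$ satisfies
$$|\ln\phi(Px)-\ln\phi(x)|\le\theta+Js\kappa\qquad(x\ne0).\tag{12}$$

**Step 5: from moments to logarithms.** Take $J=\lceil\theta/s\rceil$. Since $\theta\ge s$, we have $\theta\le Js\le2\theta$. For fixed $x\ne0$, let $Z=\ln\phi(M_{w^J}x)-\ln\phi(x)$. Then $\mathbb Ee^Z=e^{J\Lambda}$ by (5), and $|Z|\le\beta:=(1+2\kappa)\theta$ by (12). Inequality (4) gives
$$\mathbb EZ\ge J\Lambda-\beta^2/2.$$
Apply this conditionally to successive independent groups of $J$ periods. Since $\phi(x)/\|x\|^p$ is bounded above, letting the number of groups tend to infinity yields $Js\lambda(w)\ge J\Lambda-\beta^2/2$. Hence
$$\Lambda/s-\lambda(w)\le\tfrac12(1+2\kappa)^2\theta.$$
Finally, the choice of $D$ gives $(\ln r)/D\le Cs^{1/(6N)}$ and $r^2\eta\le Cr^{5/2}s^{1/2}\le Cs^{1/(2N)}$. ∎

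*Proof of Theorem 3.* We use the following case of Morris's inequality [17, Theorem 1.2]. Let $Q_1,Q_2,\dots$ be bounded i.i.d. real $N\times N$ matrices, let $0<p\le1$, and let $\Lambda_Q=\lim_j j^{-1}\ln\mathbb E\|Q_j\cdots Q_1\|^p$. Then
$$\mathbb E\|Q_N\cdots Q_1\|^p\le N^{N+3}e^{\Lambda_Q}\big(\mathbb E\|Q_1\|^p\big)^{N-1}.$$

The sequence $\omega_J=\ln\mathbb E\|M_{w^J}\|^p-J\Lambda$ is nonnegative and subadditive, with $\omega_1\le2\ell$. Taking $Q_1$ distributed as $M_{w^J}$ gives
$$\omega_{NJ}\le(N-1)\omega_J+(N+3)\ln N.$$
Thus $\omega_{N^j}\le C(N-\frac12)^j$. Expanding $J$ in base $N$ gives $\omega_J\le CJ^{1-c_0}$, where $c_0=1-\log_N(N-\frac12)>0$. By Jensen's inequality and Lemma 1,
$$a(w^J)\le\frac\Lambda s+\frac{\omega_J}{sJ}\le\lambda(w)+Cs^{1/(6N)}+\frac{CJ^{-c_0}}s.$$
Choose $s=J^{-c_0/2}$ and $c=c_0/(12N)$. The lower bound follows from Definition 1. ∎

## C Lemma 2 and the Proof of Theorem 4

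We adapt the recurrence argument used to approximate Lyapunov exponents by periodic orbits [18, 19]. Since each period uses fresh masks, recurrence is applied to the *conditional law* of the fastest subspace.

**Lemma 2.** *In the setting of Theorem 4, let $\chi$ be the top Lyapunov exponent of $(M_t)$, and let $w_h=(\mu_1,\dots,\mu_h)$. For almost every $(\mu_t)$, there are $h_j\to\infty$ such that $a(w_{h_j}^J)\to\chi$ for every fixed $J$.*

*Proof.* Realize $M_t$ as a measurable function of $\mu_t$ and an independent uniform random variable. The product of an ergodic system with a Bernoulli shift is ergodic, so $(M_t)$ is stationary and ergodic.

If all exponents equal $\chi$, then
$$\frac1{Nh}\mathbb E\ln|\det M_{w_h}|\le a(w_h^J)\le a(w_h).$$
For almost every $(\mu_t)$, both sides tend to $\chi$ by bounded convergence.

Otherwise, let $\chi'<\chi$ be the next distinct exponent. The Oseledets theorem [20] gives an equivariant splitting $\mathbb R^N=E_t\oplus E_t'$. Here $E_t$ is a function of $(M_u)_{u\le t}$, and $E_t'$ is a function of $(M_u)_{u>t}$. Almost surely, $M(h:1)$ multiplies all lengths in $E_0$ by $e^{h\chi+o(h)}$, and all lengths in $E_0'$ by at most $e^{h\chi'+o(h)}$.

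Let $\xi_t$ and $\xi_t'$ be the conditional laws of $E_t$ and $E_t'$ given $(\mu_u)_{u\in\mathbb Z}$. The sequence $(\xi_t)$ is stationary and takes values in a compact metric space. By Poincaré recurrence, almost surely $\xi_{h_j}\to\xi_0$ for some $h_j\to\infty$. Fix such a realization of $(\mu_t)$ for which the Oseledets properties also hold with conditional probability one.

Take $J$ conditionally independent copies of the matrix sequence, indexed by $i$. The pair $(E_{h_j}^{(i)},E_0'^{(i+1)})$ has law $\xi_{h_j}\otimes\xi_0'$, which converges to $\xi_0\otimes\xi_0'$. Past and future are conditionally independent, so this limit is the law of the transverse pair $(E_0,E_0')$. The reciprocal of the sine of the smallest angle between $E_{h_j}^{(i)}$ and $E_0'^{(i+1)}$ is therefore bounded in probability.

Let $h=h_j$, let $P_i=M^{(i)}(h:1)$, and let $\Pi_i$ be the projection onto $E_0^{(i)}$ along $E_0'^{(i)}$. These projections do not depend on $h$. Expand $P_J\cdots P_1$ using
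$$P_i=P_i\Pi_i+P_i(I-\Pi_i).$$
We have $P_iE_0^{(i)}=E_h^{(i)}$ and $\|\Pi_{i+1}v\|\ge\operatorname{dist}(v,E_0'^{(i+1)})$. Hence the term $P_J\Pi_J\cdots P_1\Pi_1$ has norm $e^{Jh\chi+o(h)}$ in probability. Each of the other $2^J-1$ terms has norm at most $e^{(J-1)h\chi+h\chi'+o(h)}$.

Thus $(Jh)^{-1}\ln\|P_J\cdots P_1\|\to\chi$ in probability. This variable is bounded by $\ell$ in absolute value, so its expectation $a(w_h^J)$ also converges to $\chi$. ∎

*Proof of Theorem 4.* Lemma 2 and Theorem 3 give $\limsup_j|\lambda(w_{h_j})-\chi|\le CJ^{-c}$ for every $J$. Hence $\lambda(w_{h_j})\to\chi$.

The $i$th exterior powers satisfy Assumption 1, conditionally on $(\mu_t)$, with $L^i$ in place of $L$. Their top exponent is the sum of the first $i$ exponents. Apply recurrence jointly to the laws $\xi_t$ of these finitely many cocycles. One sequence $h_j$ then works for all $i$, and taking differences completes the proof. ∎

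## D Proofs of Theorems 1 and 2

*Proof of Theorem 1.* (a) Suppose that for every $K\ge h_0$ there is a word $u_K$ of length $K$ violating the claim. Extend $u_K$ periodically, and let $\mathfrak m_K$ be the uniform measure on its $K$ shifts in $\mathcal L^{\mathbb Z}$. Along a subsequence, $a(u_K)\to b$ and $\mathfrak m_K$ converges weakly to a shift-invariant measure $\mathfrak m$.

Cut $u_K$ into blocks of length $h$, use submultiplicativity, and average over the $h$ offsets. This gives
$$\int a(\mu_1,\dots,\mu_h)\,d\mathfrak m_K\ge a(u_K)-3h\ell/K.$$
So the corresponding integral against $\mathfrak m$ is at least $b$ for every $h$. Letting $h\to\infty$, the mean of the top exponents of the ergodic components of $\mathfrak m$ is at least $b$. Some ergodic component carried by $\operatorname{supp}\mathfrak m$ therefore has $\chi\ge b$.

Choose $J$ so that $CJ^{-c}<\delta/3$ in Theorem 3. This choice precedes the choice of the window, which is why the constants must be independent of its length. By Lemma 2, for some $h\ge h_0$ the open set
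$$\mathcal O=\big\{(\mu_t):a\big((\mu_1,\dots,\mu_h)^J\big)>b-\delta/3\big\}$$
meets $\operatorname{supp}\mathfrak m$. Thus $\liminf_K\mathfrak m_K(\mathcal O)>0$.

The shifts whose first $h$ entries wrap around the end of $u_K$ have total weight at most $h/K$. For large $K$, the word $u_K$ therefore has a window $v$ of length $h$ with $a(v^J)>b-\delta/3$. Theorem 3 gives
$$\lambda(v)>b-2\delta/3>a(u_K)-\delta,$$
which is a contradiction.

(b) By (a), every window $w$ of length $K$ has $a(w)\le\bar\lambda+\delta$. The logarithmic norms of disjoint blocks are independent and bounded by $K\ell$ in absolute value. The strong law of large numbers gives the almost sure bound.

Set $p=2\delta/(K\ell^2)$. By (4),
$$\mathbb E\|M_w\|^p\le e^{pK(\bar\lambda+\delta)+p^2K^2\ell^2/2}=e^{pK(\bar\lambda+2\delta)}.$$
Multiply these bounds over the complete blocks. Since $\bar\lambda\ge-\ell$, the incomplete block costs an additional factor of at most $e^{2pK\ell}\le e<3$. This proves (3). ∎

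*Proof of Theorem 2.* Let $b_T=\sup_{|w|=T}a(w)$. Periodic sequences are admissible, so $\lambda(w)\le\lambda^*$. The strong law for blocks of length $T$ gives $\lambda^*\le b_T$. Together with Theorem 1(a),
$$b_K-\delta\le\sup_{|w|\le K}\lambda(w)\le\lambda^*\le b_K.$$
This proves (a).

The function $a$ is uniformly continuous on $\mathcal L^K$, so $b_K$ is uniformly continuous in $\mathcal M$. Since $K$ does not depend on $\mathcal M$, the function $\lambda^*$ is a uniform limit of such functions. This proves (b).

For (c), the numbers $b_T$ are computable upper bounds whose infimum is $\lambda^*$. By Theorem 3 and (a), the numbers $a(w^J)-CJ^{-c}$ are computable lower bounds whose supremum is $\lambda^*$. Enumerate both families, with increasing numerical precision, until an upper and a lower bound are sufficiently close. ∎

## E Proof of the Convergence Rate

We prove Corollary 1. Let $e_m^t=z_m^t-\bar z_m^t(\mathbf 1,0)$, and let $e^t$ collect these vectors over $m$. Since $e^0=0$ and the subgradients are bounded, (2) gives the pathwise bound
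$$\|e_m^t\|\le O(\alpha)\sum_{u=1}^t\|M(t:u+1)\|,$$
with the matrices of coordinate $m$. Take $p$th powers, use (3), and sum over $m$. This yields $\mathbb E\|e^t\|^p=O(\alpha^p)$, which is the second claim.

Let $\bar g^t$ be the mean of the local subgradients, so that $\bar z^{t+1}=\bar z^t-\alpha\bar g^t$. Convexity and the Lipschitz bound give
$$\langle\bar g^t,\bar z^t-x^*\rangle\ge f(\bar z^t)-f(x^*)-2G\min\{\|e^t\|,\|\bar z^t-x^*\|\}.$$
For $t\le T$, we have $\|\bar z^t-x^*\|=O(\alpha T)$, because $\alpha T\ge1$. Since $\min(u,v)\le u^pv^{1-p}$, the expected minimum is $O(\alpha T^{1-p})$. Expanding $\|\bar z^{t+1}-x^*\|^2$ and summing gives
$$\frac1T\sum_{t<T}\mathbb E f(\bar z^t)-f(x^*)\le\frac{\|\bar z^0-x^*\|^2}{2\alpha T}+\frac{\alpha G^2}2+O(\alpha T^{1-p}).$$
For $\alpha=T^{p/2-1}$, each term is $O(T^{-p/2})$. Convexity of $f$ completes the proof. ∎

## References

[1] Y. Chen, A. Hashemi, H. Vikalo. Decentralized optimization on time-varying directed graphs under communication constraints. arXiv:2005.13189.

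[2] K. Cai, H. Ishii. Average consensus on general strongly connected digraphs. *Automatica*, 2012.

[3] M. Berger, Y. Wang. Bounded semigroups of matrices. *Linear Algebra Appl.*, 1992.

[4] E. Oregón-Reyes. A new inequality about matrix products and a Berger–Wang formula. arXiv:1710.00639.

[5] M. Colbrook, G. Stepaniants. Numerical linear algebra, explained: twenty problem resolutions. arXiv:2611.40370.

[6] A. Avila, A. Eskin, M. Viana. Continuity of the Lyapunov exponents of random matrix products. arXiv:2305.06009.

[7] P. Barrientos. Pointwise Hölder continuity of Lyapunov exponents of random matrix products. arXiv:2610.12698.

[8] Y. Liu, M. Viana. Regularity of Lyapunov exponents at one-point Lyapunov spectra: the semisimple case. arXiv:2605.16718.

[9] A. Cetinkaya, H. Ishii, T. Hayakawa. Networked control under random and malicious packet losses. arXiv:1606.05245.

[10] A. Gorodetski, V. Kleptsyn. Non-stationary version of Furstenberg theorem on random matrix products. Preprint, 2022.

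[11] J. Tsitsiklis, V. Blondel. The Lyapunov exponent and joint spectral radius of pairs of matrices are hard—when not impossible—to compute and to approximate. *Math. Control Signals Systems*, 1997.

[12] B. Gerencsér, L. Gerencsér. Tight bounds on the convergence rate of generalized ratio consensus algorithms. arXiv:1901.11374.

[13] Y. Kifer. Perturbations of random matrix products. *Z. Wahrsch. Verw. Gebiete*, 1982.

[14] Y. Guivarc'h, É. Le Page. Spectral gap properties for linear random walks and Pareto's asymptotics for affine stochastic recursions. *Ann. Inst. H. Poincaré Probab. Statist.*, 2016.

[15] A. Barvinok. Approximating a norm by a polynomial. *Geometric Aspects of Functional Analysis*, 2003.

[16] J. Bochi. Inequalities for numerical invariants of sets of matrices. *Linear Algebra Appl.*, 2003.

[17] I. Morris. An inequality for the matrix pressure function and applications. *Adv. Math.*, 2016. arXiv:1507.00642.

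[18] B. Kalinin. Livšic theorem for matrix cocycles. *Ann. of Math.*, 2011.

[19] I. Morris. The generalised Berger–Wang formula and the spectral radius of linear cocycles. *J. Funct. Anal.*, 2012.

[20] M. Viana. *Lectures on Lyapunov Exponents*, Chapter 4. Cambridge University Press, 2014.
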